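# On the Phase Transition of Basis Pursuit With an Unknown Mixing Matrix

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In the multiple measurement vector problem with linearly mixed sources, one observes $Y=\Phi SA$, where the $L$ columns of $S$ are sparse vectors of length $N$ and $A$ is an unknown invertible matrix. Independent component analysis basis pursuit minimizes the $\ell_1$-norm of the sources over both factors. Its existing guarantee for a completely unknown $A$ depends on the union of all supports. We ask how many measurements the ignorance of $A$ really costs, for noiseless data and a Gaussian $\Phi$ independent of the signal. If $Y$ is whitened, the cost vanishes to first order: the global minimizer has the Donoho–Tanner threshold of the single densest source. We prove this for disjoint supports with arbitrary amplitudes, when $L\log N$ is small relative to that threshold. We also prove it for overlapping supports that are far from nested, with Gaussian amplitudes of possibly unequal variances, when $L\log N$ is small relative to the effective support sizes. Without whitening, and for disjoint supports, we give a sufficient condition in terms of the rows of $A$ and, in the very sparse regime, a necessary one.

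**INDEX TERMS** Multiple measurement vectors, independent component analysis, basis pursuit, phase transition, global optimality.

## I. INTRODUCTION

Multichannel recordings in biomedical sensing and array processing are often mixtures of a few sparse signals. With one channel, a sparse $x\in\mathbb R^N$ is to be found from $y=\Phi x$, where $\Phi\in\mathbb R^{M\times N}$. With $L$ channels one has the multiple measurement vector (MMV) problem $Y=\Phi X$, and $X$ is usually assumed to have few nonzero rows [3]. That assumption cannot identify $X$ once the number of nonzero rows exceeds $M$, since any $M$ independent columns of $\Phi$ reproduce $Y$.

A finer model was studied in [1], [2]:

$$Y=\Phi SA.\tag{1}$$

The source $s_i$, which is column $i$ of $S\in\mathbb R^{N\times L}$, has support $B_i$ of size $r_i$. The mixing matrix $A\in\mathbb R^{L\times L}$ is invertible and has unit rows $a_i^T$. Fouladi and Balasingham [1] proposed independent component analysis basis pursuit (ICABP), which is based on the nonconvex program

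$$\min_{S',A'}\ \sum_{j=1}^L\|s_j'\|_1\quad\text{s.t.}\quad Y=\Phi S'A',\quad \|a_j'\|_2=1.\tag{2}$$

For a known $A$, their guarantee uses the null space property (NSP) of order $r=\max_i r_i$. For an unknown $A$, it uses the order $|\bigcup_iB_i|$, unless an accurate estimate of $A$ is assumed [1, Thms. 2–4]. The two orders can differ by a factor of $L$. We ask which of them governs (2) when $\Phi$ is random.

### A. BASIS PURSUIT APPROACH

Basis pursuit (BP) minimizes $\|x\|_1$ subject to $\Phi x=y$. For Gaussian $\Phi$ and a fixed vector with $r$ nonzero entries, it passes from failure to success near $M=m(r)$ [4]–[7], where

$$m(\kappa)=\inf_{\tau\ge0}\big\{\kappa(1+\tau^2)+(N-\kappa)q(\tau)\big\},\qquad q(\tau)=\mathbb E(|g|-\tau)_+^2,\tag{3}$$

and $g$ is standard normal. This is the Donoho–Tanner threshold. The function $m$ is concave and nondecreasing, with $m(0)=0$ and $m(\kappa)=N$ for $\kappa\ge N$. Hence $m(r)\ge r$ and $m(\lambda\kappa)\le\lambda m(\kappa)$ for $\lambda\ge1$. Moreover, $m(\kappa)\sim2\kappa\log(N/\kappa)$ as $\kappa/N\to0$.

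We follow [5], [9] in using Gordon's inequality [8], and [10] in combining it with a Moreau envelope. Our necessary condition uses a form of the $\ell_1$ quotient property [11], [12].

### B. DICTIONARY LEARNING APPROACH

For $\Phi=I$, (2) is complete $\ell_1$ dictionary learning. Gribonval and Schnass [13] gave conditions for local optimality. Wang, Wu and Yu [14] gave conditions under which the true dictionary is the only sharp local minimum, and showed that it need not be the global one.

Hu and Huang [15] obtained global identifiability for a different objective, the volume of $A'$, under a sufficient scattering condition. Poe *et al.* [16] extended that condition to a quotient of the $\ell_1$-norm in blind system identification. For orthogonal $A$, the inequality behind our Theorem 1 is of the same type. Its proof uses the trace duality familiar from convex matrix factorization [17]. Whitening is standard in this area [18], and the linear program in Section III is modeled on [19].

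For compressed mixtures, [20] gives guarantees with known mixing, and [21] gives an algorithm for unknown mixing. We are not aware of an earlier sharp threshold for (2), or of a proof that it is globally exact with fewer measurements than nonzero rows.

### C. CONTRIBUTION

For Gaussian $\Phi$ and noiseless data, we prove the following.

1. After whitening, (2) succeeds for $M\ge(1+\varepsilon)m(r)$ and fails for $M\le(1-\varepsilon)m(r)$, whatever the invertible $A$ (Theorem 4). This holds for the two source models of Section II, provided $L\log N$ is small in the sense stated in the theorem. In the second model, $X=SA$ need not have any zero row.
2. Without whitening, correlated rows of $A$ can raise the threshold. For disjoint supports, Theorem 3 bounds it from above and, in the very sparse regime, from below. Both $m(r)$ and, in the limit of parallel rows, $m(|\bigcup_iB_i|)$ occur.
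3. The main tool is a lower bound on the BP value of arbitrary vectors, sparse or not, at the Donoho–Tanner number of measurements (Theorem 2). It has no additive error and holds on a whole low-dimensional subspace at once.

Unlike the conditions of [1], these results concern a signal chosen independently of $\Phi$. They describe global minimizers and say nothing about the alternating iteration in [1]. Under the success conditions of Theorem 4, with $L$ and the margins fixed, polynomially many linear programs find the minimizer.

Section II gives the models and a deterministic certificate. Section III describes the estimators, Section IV states the guarantees, and Section V works out examples.

*Notations:*

- $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix.
- $d_i=\|s_i\|_1$, $D=\operatorname{diag}\{d_1,\dots,d_L\}$, and $\nu_i=d_i^2/\|s_i\|^2\in[1,r_i]$.
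- $e_i$ is a coordinate vector, $c_{-i}=c-c_ie_i$, and $\operatorname{sign}(0)=0$.
- $C_0,C_1$ are absolute constants. So is $C$, whose value may change between occurrences.

## II. PROBLEM FORMULATION

Throughout, $2\le L\le N$ and every source is nonzero. We say that (2) *recovers* $(S,A)$ if its global minimizers are exactly the pairs $(S\Pi,\Pi^TA)$ with $\Pi$ a signed permutation matrix. We use two source models.

**Model D.** The supports are disjoint, and the amplitudes are arbitrary and fixed. In this model we set $\gamma=1$.

**Model G.** The entries are $S_{ni}=\sigma_{ni}g_{ni}$, where the $g_{ni}$ are independent standard normal variables. The scale vector $\sigma_i=(\sigma_{ni})_n$ is fixed, nonnegative and has support $B_i$. We set

$$r_0=\min_i\frac{\|\sigma_i\|^2}{\|\sigma_i\|_\infty^2},\qquad \gamma=\min_{i\ne j}\frac{\sum_{n\notin B_i}\sigma_{nj}}{\|\sigma_j\|_1},$$

and assume $\gamma>0$.

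*Remark 1:* If the scales are constant on each support, then $r_0=\min_ir_i$ and $\gamma=\min_{i\ne j}|B_j\setminus B_i|/r_j$. The overlap condition is only pairwise, so a source need not have any row to itself. Conditioning on the scales brings Gaussian scale mixtures, such as Laplace amplitudes, into Model G.

Our analysis uses the norm

$$K_\kappa(x)=\max\{\langle z,x\rangle:\ \|z\|_\infty\le1,\ \|z\|^2\le\kappa\},$$

which is the classical $K$-functional between $\ell_1$ and $\ell_2$ (see [22]). It is at most $\|x\|_1$, with equality if $x$ has at most $\kappa$ nonzero entries.

*Definition 1:* For a subspace $V$, the matrix $\Phi$ satisfies $\mathrm{NSP}(V,\kappa)$ if $\|x+v\|_1>K_\kappa(x)$ for all $x\in V$ and all nonzero $v\in\operatorname{Ker}\Phi$.

*Definition 2:* The pair $(S,A)$ is *$\kappa$-separable* if $K_\kappa(Sc)\ge\|A^TDc\|$ for all $c\in\mathbb R^L$, with strict inequality whenever $c$ has at least two nonzero entries.

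The first condition does not involve $A$, and the second does not involve $\Phi$. Separability is unaffected by positive rescaling of the columns of $S$.

**Theorem 1:** *Let $V$ be the column space of $S$. If $\Phi$ satisfies $\mathrm{NSP}(V,\kappa)$ and $(S,A)$ is $\kappa$-separable, then (2) recovers $(S,A)$.*

*Proof:* See Appendix A. □

## III. ALGORITHMS

### A. WHITENED ICABP

The whitened estimator has three steps.

1. Compute $W=(Y^TY)^{-1/2}$. Declare failure if $\operatorname{rank}Y<L$.
2. Find a global minimizer $(S',A')$ of (2) with $YW$ in place of $Y$.
3. Return the sources $S'$ and the mixing matrix $A'W^{-1}$.

Let $\Lambda$ be the diagonal matrix of the row norms of $AW$. Then $YW=\Phi\tilde S\tilde A$, where $\tilde S=S\Lambda$ and $\tilde A=\Lambda^{-1}AW$. We say that the estimator *succeeds* if the program in step 2 recovers $(\tilde S,\tilde A)$. It then gives $X$ exactly, and gives the sources up to scale and order.

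**Lemma 1:** *Suppose that, for some positive diagonal $J$, the matrix $\Gamma=(\Phi SJ)^T\Phi SJ$ is positive definite with condition number at most $1+\theta$. Then $\|\tilde A\tilde A^T-I\|\le\theta$.*

*Proof:* The matrix $F=J^{-1}AW$ satisfies $F^T\Gamma F=I$, so $FF^T=\Gamma^{-1}$. Normalizing its rows gives $\tilde A$. Its squared row norms lie between the extreme eigenvalues of $\Gamma^{-1}$. Hence the eigenvalues of $\tilde A\tilde A^T$ lie in $[(1+\theta)^{-1},1+\theta]$. □

### B. REFINEMENT BY LINEAR PROGRAMMING

Given a rough estimate $\hat a$ of one row of $\tilde A$, solve

$$\min_{x,b}\ \|x\|_1\quad\text{s.t.}\quad\Phi x=YWb,\quad\langle\hat a,b\rangle=1.\tag{4}$$

If no estimate is available, solve (4) for every $\hat a$ in a net of the unit sphere. Any $L$ outputs with independent $b_1,\dots,b_L$ give a factorization $YW=\Phi[x_1\cdots x_L][b_1\cdots b_L]^{-1}$, which is feasible for (2) after rescaling. Return the one with the least objective value. We call this procedure the *net search*.

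## IV. RECOVERY GUARANTEE

From now on, $\Phi$ has independent standard normal entries and is independent of $S$, and $A$ is fixed. We use three standard facts [8], [23]. Here $g$ is a standard normal vector and $t\ge0$.

- **(F1)** If $f$ is $1$-Lipschitz, then $\mathbb P\{f(g)>\mathbb Ef(g)+t\}\le e^{-t^2/2}$.
- **(F2)** For a subset $\Omega$ of the unit sphere, $\inf_{v\in\Omega}\|\Phi v\|\ge\sqrt{M-1}-\mathbb E\sup_{v\in\Omega}\langle g,v\rangle-t$ with probability at least $1-e^{-t^2/2}$.
- **(F3)** On a fixed subspace of dimension $L\le M$, all singular values of $\Phi$ lie within $\sqrt L+t$ of $\sqrt M$ with probability at least $1-2e^{-t^2/2}$.

### A. NULL SPACE PROPERTY ON A SUBSPACE

**Theorem 2:** *Let $V\subset\mathbb R^N$ be a fixed subspace of dimension at most $L$, and let $\kappa\ge1$. If*

$$\sqrt M\ge\sqrt{m(\kappa)}+C_0\sqrt{L\log N},$$

*then $\Phi$ satisfies $\mathrm{NSP}(V,\kappa)$ with probability at least $1-N^{-L}$.*

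*Proof:* See Appendix B. □

If $V$ contains a vector with exactly $\kappa$ nonzero entries, the conclusion implies that BP recovers that vector. The leading term is therefore optimal.

### B. RECOVERY WITHOUT WHITENING

In Model D, define

$$\underline r=\max_j\Big\{r_j+\sum_{i\ne j}\nu_i\langle a_i,a_j\rangle^2\Big\},\qquad\overline r=\Big\|\sum_ir_ia_ia_i^T\Big\|.$$

Then $r\le\underline r\le\overline r\le\sum_ir_i$. For orthogonal $A$, both quantities equal $r$.

**Lemma 2:** *In Model D, $(S,A)$ is $\kappa$-separable for every $\kappa>\overline r$.*

*Proof:* For $c\ne0$, put $u=A^TDc/\|A^TDc\|$ and $z=\sum_i\langle a_i,u\rangle\operatorname{sign}(s_i)$. Then $\|z\|_\infty\le1$, $\|z\|^2\le\overline r<\kappa$ and $\langle z,Sc\rangle=\|A^TDc\|$.

Suppose that $c$ has two nonzero entries. No two rows of $A$ are parallel, so some $i$ has $c_i\ne0$ and $|\langle a_i,u\rangle|<1$. Adding a small positive multiple of $\operatorname{sign}(c_is_i)$ keeps $z$ feasible and increases $\langle z,Sc\rangle$. □

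**Theorem 3:** *Assume Model D.*

1. *If $\sqrt M\ge\sqrt{m(\overline r)}+(C_0+1)\sqrt{L\log N}$, then (2) recovers $(S,A)$ with probability at least $1-N^{-L}$.*
2. *Fix $0<\varepsilon<1$. Consider a sequence of instances with $\underline r\to\infty$, $\underline r/N\to0$, $\sum_ir_i\le N/2$ and $M\le(1-\varepsilon)m(\underline r)$. With probability tending to one, $(S,A)$ is not even a local minimizer of (2).*

*Proof:* See Appendix C. □

### C. RECOVERY WITH WHITENING

For overlapping sources, a nearly orthogonal mixing matrix is separable at a level just above $r$.

**Lemma 3:** *Assume Model G. Let $0<\alpha\le1$, $\kappa=(1+\alpha)r$ and $\theta=\alpha^2\gamma^3/40$. Suppose that $CL\log N\le\theta^2r_0$ for a sufficiently large $C$. Then the following hold with probability at least $1-N^{-L}$. The pair $(S,A)$ is $\kappa$-separable for every $A$ with unit rows and $\|AA^T-I\|\le\theta$, and*

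$$K_\kappa(Sc)\ge d_i|c_i|+\tfrac12\gamma\sqrt\alpha\,\|Dc_{-i}\|\quad\text{for all }c\text{ and }i.\tag{5}$$

*Proof:* See Appendix D. □

The next theorem is our main result.

**Theorem 4:** *Let $0<\varepsilon<1$, and let $A$ be any invertible mixing matrix. Assume either*

- *Model D and $C_1L\log N\le\varepsilon^2m(r)$, or*
- *Model G and $C_1L\log N\le\varepsilon^4\gamma^6r_0$.*

*Then, with probability at least $1-CN^{-L}$, whitened ICABP*

1. *succeeds if $M\ge(1+\varepsilon)m(r)$;*
2. *does not succeed if $M\le(1-\varepsilon)m(r)$.*

*For orthogonal $A$, the same holds for (2) without whitening.*

*Proof:* See Appendix E. □

A rough estimate of the mixing matrix is enough to reach the minimizer by convex optimization.

**Theorem 5:** *Under the assumptions of Theorem 4, part 1, the following holds with probability at least $1-CN^{-L}$. Let $\chi=\max_i\nu_i/\min_i\nu_i$. For every $i$ and every $\hat a$ with*

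$$\|\hat a-\tilde a_i\|\le\frac{\gamma}{25}\sqrt{\frac{\varepsilon}{\chi}},\tag{6}$$

*the program (4) has a unique solution, in which $x$ is a positive multiple of $s_i$. For fixed $L$, $\varepsilon$ and $\gamma$, the net search therefore computes the whitened estimator with a number of linear programs and further operations that is polynomial in $M$ and $N$.*

*Proof:* See Appendix F. □

## V. RESULTS

This section evaluates the theorems in examples. The statements are asymptotic, and we report no simulations.

### A. RANDOM SUPPORTS AND LAPLACE AMPLITUDES

The synthetic experiments of [1] use independent random supports of size $r$ and Laplace amplitudes. Suppose that $r\le\beta N$ for a fixed $\beta<1$, and that $L\log^2N=o(r)$.

A Laplace variable of unit variance has the law of $\sigma g$, with $\sigma^2$ exponential of mean one. Standard tail bounds and a union bound show that, with probability tending to one, all $\sigma_{ni}^2\le3\log N$, all $\|\sigma_i\|^2\ge r/2$, and $\gamma\ge(1-\beta)/2$. Thus $r_0\ge r/(6\log N)$, and Theorem 4 applies for every fixed $\varepsilon$.

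For $r=0.05N$, the limiting values are as follows.

| Sources $L$ | Nonzero rows of $X$ | BP threshold for a vector on the union of supports | Threshold of whitened ICABP |
|---|---|---|---|
| $6$ | $0.265N$ | $0.60N$ | $0.204N$ |
| $\lceil40\log N\rceil$ | $N$ | $N$ | $0.204N$ |

In both cases recovery takes fewer measurements than $X$ has nonzero rows.

### B. THE COST OF OMITTING WHITENING

Take disjoint sources, each with $r$ entries of equal magnitude, so that $\nu_i=r$. Assume $r\to\infty$, $Lr=o(N)$ and $L\log N=o(m(r))$.

First let $A$ be Gaussian with normalized rows, and let $L\to\infty$. In probability, $\|A\|^2\to4$ and $\max_j\sum_{i\ne j}\langle a_i,a_j\rangle^2\to1$. Hence $\underline r\sim2r$ and $\overline r\sim4r$. Program (2) then needs between two and four times as many measurements as its whitened version.

Next, let the rows form mutually orthogonal groups of size $\ell$, with inner products at least $\mu>0$ within each group. Then $\mu^2\ell r\le\underline r\le\overline r\le\ell r$, so the two bounds meet as $\mu\to1$. For $\ell=L$, the union of supports in [1, Thm. 3] is the correct sparsity parameter.

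### C. OVERLAP REQUIRES AN ASSUMPTION ON THE AMPLITUDES

Let $A=I_2$, and let both sources have $r$ entries equal to $\pm1$. Rotating the factorization by $45^\circ$ gives the objective value $\sqrt2\,|B_1\cup B_2|$. This is less than $2r$ once $|B_1\cap B_2|>(2-\sqrt2)r$, and then (2) fails for every $M$. So the amplitudes in Model G cannot be replaced by arbitrary ones.

## VI. CONCLUSION

For Gaussian measurements, and under the source models and bounds on $L$ in Theorem 4, whitened ICABP has the same first-order threshold as BP with a known mixing matrix. Without whitening, the threshold can rise to that of the union of the supports. Our two bounds for the unwhitened program do not coincide for general $A$, and its exact threshold remains open. We have also not treated noise, or efficient computation at this threshold when $L$ grows.

## APPENDIX A
## PROOF OF THEOREM 1

Separability gives $Sc\ne0$ for $c\ne0$. Taking $v=-x$ in Definition 1 shows that $\Phi$ is injective on $V$. Hence $Y$ has rank $L$, and every feasible $A'$ is invertible.

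Let $(S',A')$ be feasible, and let $c^{(j)}$ be column $j$ of $U=A(A')^{-1}$. Then $s_j'-Sc^{(j)}\in\operatorname{Ker}\Phi$, so

$$\|s_j'\|_1\ge K_\kappa(Sc^{(j)})\ge\|A^TDc^{(j)}\|\ge\langle a_j',A^TDc^{(j)}\rangle.\tag{7}$$

Since $\sum_jc^{(j)}(a_j')^T=UA'=A$, summation gives

$$\sum_j\|s_j'\|_1\ge\operatorname{Tr}(A^TDA)=\sum_id_i.$$

Thus $(S,A)$ is a global minimizer.

Any other minimizer has equality throughout (7). The first equality forces $s_j'=Sc^{(j)}$, and the second forces $c^{(j)}$ to have only one nonzero entry. The invertible matrix $U$ is therefore a scaled permutation. Both $A=UA'$ and $A'$ have unit rows, so the nonzero entries of $U$ are $\pm1$. □

## APPENDIX B
## PROOF OF THEOREM 2

We may assume $M<N$, since otherwise the kernel is almost surely trivial. Then $m=m(\kappa)<N$, and (3) is attained at some $\tau>0$. Write $q=q(\tau)$ and $\Delta=1+\tau^2-q$, so that $m=Nq+\kappa\Delta$. Define

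$$h(y)=\min_p\Big\{\tau|p|+\frac{(p-y)^2}2\Big\}=\frac{y^2-(|y|-\tau)_+^2}{2},\qquad H(y)=\max_{|z|\le1}\Big\{\tau zy-\frac{\Delta z^2}2\Big\}.$$

The maximizer $\zeta(y)$ is $\tau y/\Delta$ clipped to $[-1,1]$, and we apply $\zeta$ to vectors entrywise. Both $h$ and $H$ are $\tau$-Lipschitz. Since $\Delta=\tau^2+2\mathbb Eh(g)$ and $0\le h(y)\le\tau|y|$,

$$\tau^2\le\Delta\le\min\{\tau^2+2\tau,\ \tau^2+1,\ N\}.$$

*Step 1: a scalar inequality.* We claim that

$$\bar h(y):=\mathbb Eh(y+g)-\mathbb Eh(g)\ge H(y).\tag{8}$$

Both sides are even, so take $y\ge0$. From $h(y)\ge\tau y-\tau^2/2$ we get $\bar h(y)\ge\tau y-\Delta/2$. This proves (8) for $y\ge y_0=\Delta/\tau$.

The function $\bar h''(y)=\mathbb P\{|y+g|\le\tau\}$ is nonincreasing for $y\ge0$. Hence so is

$$\bar h(y)/y^2=\int_0^1(1-s)\bar h''(sy)\,ds.$$

For $y\le y_0$, it follows that $\bar h(y)\ge(y/y_0)^2H(y_0)=H(y)$.

*Step 2: the cone of violations.* We must show that $\operatorname{Ker}\Phi$ meets

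$$\mathcal C=\{v:\ \|x+v\|_1\le K_\kappa(x)\text{ for some }x\in V\}$$

only at zero. This set is closed under nonnegative scaling, though it need not be convex. For $g\in\mathbb R^N$, put $\omega(g)=\sup\{\langle g,v\rangle:v\in\mathcal C,\ \|v\|\le1\}$. Then

$$\omega(g)^2=\sup_{v\in\mathcal C}\{\|g\|^2-\|v-g\|^2\}.$$

If $x$ witnesses $v\in\mathcal C$, the choice $p=x_n+v_n$ in the definition of $h$ gives

$$2\sum_nh(x_n+g_n)\le2\tau K_\kappa(x)+\|v-g\|^2.\tag{9}$$

Let $z$ attain $K_\kappa(x)$, and put $E(x)=\sqrt\Delta\,(\|\zeta(x)\|-\sqrt\kappa)_+$. Strong concavity of the objective defining $H$ gives

$$2\tau K_\kappa(x)\le2\sum_nH(x_n)+\Delta\|z\|^2-\Delta\|z-\zeta(x)\|^2\le2\sum_nH(x_n)+\kappa\Delta-E(x)^2.\tag{10}$$

Set

$$Q=\Big(\sum_n(|g_n|-\tau)_+^2\Big)^{1/2},\qquad R_x=\sum_n\big[H(x_n)+h(g_n)-h(x_n+g_n)\big].$$

Since $\|g\|^2=Q^2+2\sum_nh(g_n)$, inequalities (9) and (10) yield

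$$\omega(g)^2\le Q^2+\kappa\Delta+\sup_{x\in V}\{2R_x-E(x)^2\}.\tag{11}$$

*Step 3: a fixed $x$.* Let $g$ be standard normal. By (8), $\mathbb ER_x\le0$ for every $x\in\mathbb R^N$. Also $|\partial R_x/\partial g_n|\le\min\{|x_n|,2\tau\}$.

If $\tau\ge1$, then $\tau^2\le\Delta\le2\tau^2$, so this minimum is at most $2\sqrt\Delta\,|\zeta(x_n)|$. The gradient then has norm at most $2\sqrt m+2E(x)$. If $\tau<1$, then $m\ge Nq(1)>N/9$, and the gradient has norm at most $2\sqrt N\le6\sqrt m$. In both cases (F1) gives

$$\mathbb P\big\{R_x>t\,(6\sqrt m+2E(x))\big\}\le e^{-t^2/2}.\tag{12}$$

*Step 4: all $x\in V$.* With probability at least $7/8$, we have $\|g\|_\infty\le\sqrt{2\log(16N)}$. Put $T=\tau+2+\sqrt{2\log(16N)}$. On this event, clipping the entries of $x$ to $[-T,T]$ changes neither $R_x$ nor $E(x)$. Indeed, beyond $\pm T$ the function $\zeta$ is constant, while $H(\cdot)$ and $h(\cdot+g_n)$ are affine with the same slope.

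The hyperplanes $x_n=\pm T$ divide $V$ into at most $(2N+1)^L$ regions, and clipping is affine on the closure of each. Each image lies in an affine space of dimension at most $L$ and in the ball of radius $T\sqrt N$. The clipped image of $V$ therefore has a $1/N$-net $\mathcal N$ with

$$|\mathcal N|\le(2N+1)^L(1+2TN^{3/2})^L.$$

Take $t=\sqrt{2\log(8|\mathcal N|)}$, so that $2\le t\le C\sqrt{L\log N}$. With probability at least $7/8$, the event in (12) occurs at no point of $\mathcal N$. By (F1), $Q\le\sqrt{Nq}+t$ with probability at least $7/8$.

As functions of $x$, $R_x$ is $2N$-Lipschitz and $E(x)$ is $1$-Lipschitz. On the intersection of the three events, every $x\in V$ therefore satisfies

$$2R_x-E(x)^2\le4+2t\big(6\sqrt m+2E(x)+2\big)-E(x)^2\le4+12t\sqrt m+4t+4t^2.$$

Now (11) gives $\omega(g)\le\sqrt m+7t$ with probability at least $5/8$. Since $\omega$ is $1$-Lipschitz, (F1) applied to $-\omega$ gives $\mathbb E\omega(g)\le\sqrt m+7t+2$. Applying (F2) to the unit vectors of $\mathcal C$, with deviation $\sqrt{2L\log N}$, proves the theorem. □

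## APPENDIX C
## PROOF OF THEOREM 3

For part 1, use the continuity of $m$ to choose $\kappa>\overline r$ satisfying the hypothesis of Theorem 2. Then apply Lemma 2 and Theorem 1.

For part 2, let $j$ attain the maximum defining $\underline r$. Set

$$\beta_i=\frac{d_i\langle a_i,a_j\rangle}{\|s_i\|^2},\qquad w=\operatorname{sign}(s_j)+\sum_{i\ne j}\beta_is_i.$$

The supports are disjoint, so $\|w\|^2=r_j+\sum_{i\ne j}\beta_id_i\langle a_i,a_j\rangle=\underline r$.

*A descent path.* Suppose that some $x$ satisfies

$$\Phi x=\Phi w,\qquad\|x\|_1<\underline r.\tag{13}$$

For small $t>0$, take $a_j'=a_j$ and $s_j'=s_j-t\operatorname{sign}(s_j)+tx$. For $i\ne j$, take

$$a_i'=\frac{a_i-t\beta_ia_j}{\|a_i-t\beta_ia_j\|},\qquad s_i'=\|a_i-t\beta_ia_j\|\,s_i.$$

Then $S'A'=SA+t(x-w)a_j^T$, so the pair is feasible. Its objective value is at most $\sum_id_i+t(\|x\|_1-\underline r)+O(t^2)$. Hence $(S,A)$ is not a local minimizer.

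*Existence of $x$.* Deleting rows of $\Phi$ preserves (13), so we may take $M=\lfloor(1-\varepsilon)m(\underline r)\rfloor$. Put $\lambda=\log(N/M)$. Then $M\to\infty$, $\lambda\to\infty$ and $M\sim(2-2\varepsilon)\underline r\lambda$.

The vector $y=\Phi w$ satisfies $\|y\|^2\sim M\underline r$ in probability. Condition on the columns of $\Phi$ indexed by $\bigcup_iB_i$, and rotate $\mathbb R^M$ so that $y=\|y\|e_1$. At least $N/2$ independent Gaussian columns remain. The number whose first entry exceeds $\sqrt{(2-\varepsilon)\lambda}$ is binomial, with mean at least $Me^{\varepsilon\lambda/2}/(C\sqrt\lambda)$. With probability tending to one, we can therefore select a set $J$ of $\lceil M\lambda\rceil$ such columns, using the first row only.

Let $\xi$ be the first row of $\Phi_J$, and let $P$ be the orthogonal projection onto the kernel of its other rows. Those rows are Gaussian and independent of $\xi$, so

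$$\mathbb E\big[\|\xi-P\xi\|^2\,\big|\,\xi\big]=\frac{M-1}{|J|}\|\xi\|^2\le\frac{\|\xi\|^2}{\lambda}.$$

By Markov's inequality, $\|P\xi\|\sim\|\xi\|$ in probability. The vector $x=\|y\|P\xi/\|P\xi\|^2$, placed on $J$, satisfies $\Phi x=y$. With probability tending to one,

$$\|x\|_1^2\le\frac{|J|\,\|y\|^2}{\|P\xi\|^2}\le(1+o(1))\frac{M\underline r}{(2-\varepsilon)\lambda}=\Big(\frac{2-2\varepsilon}{2-\varepsilon}+o(1)\Big)\underline r^2.$$

This gives (13). □

## APPENDIX D
## PROOF OF LEMMA 3

Both conclusions are invariant under positive column scaling. We may therefore assume $\mathbb Ed_j=\sqrt{2/\pi}\,\|\sigma_j\|_1=1$. From $\|\sigma_j\|^2\le\|\sigma_j\|_\infty\|\sigma_j\|_1$ and the definition of $r_0$, we get $\|\sigma_j\|\le2/\sqrt{r_0}$.

*Step 1: expectations.* For a unit vector $c$, put

$$p_n=\sum_{j:\,n\in B_j}c_j^2,\qquad\mu_n=\sqrt{2/\pi}\sum_jc_j^2\sigma_{nj}.$$

Then $p_n\le1$, $\sum_np_n\le r$ and $\sum_n\mu_n=1$. The entry $(Sc)_n$ is centered Gaussian with variance $\sum_jc_j^2\sigma_{nj}^2$, so Cauchy–Schwarz gives $\sqrt{p_n}\,\mathbb E|(Sc)_n|\ge\mu_n$. Also

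$$\sum_n\mu_n(1-p_n)=\sum_{i\ne j}c_i^2c_j^2\sqrt{2/\pi}\sum_{n\notin B_i}\sigma_{nj}\ge\gamma(1-\|c\|_\infty^2).$$

Test $K_\kappa(Sc)$ with $z_n=\min\{1,\sqrt{(1+\alpha)p_n}\}\operatorname{sign}((Sc)_n)$. For $0<p\le1$ we have $\min\{p^{-1/2},\sqrt{1+\alpha}\}\ge1+\alpha(1-p)/3$. Hence

$$\mathbb EK_\kappa(Sc)\ge1+\frac{\alpha\gamma}3(1-\|c\|_\infty^2).\tag{14}$$

If $c_i=0$, the choice $z_n=\sqrt{\alpha p_n}\operatorname{sign}((Sc)_n)$ for $n\notin B_i$ similarly gives

$$\mathbb EK_{\alpha r}\big((Sc)|_{B_i^c}\big)\ge\sqrt\alpha\sum_{n\notin B_i}\mu_n\ge\gamma\sqrt\alpha.\tag{15}$$

*Step 2: concentration.* Consider a seminorm bounded by the $\ell_1$-norm. By Cauchy–Schwarz, its value at $Sc$ is a $2/\sqrt{r_0}$-Lipschitz function of $(g_{nj})$ for each unit $c$. It therefore deviates from its mean by more than $\theta/2$ with probability at most $2e^{-\theta^2r_0/32}$.

Apply this to each $d_j$, and to the quantities in (14) and (15) on $1/N$-nets of the $L+1$ spheres concerned. Each net has at most $(3N)^L$ points. When all $d_j\le2$, we have $\|Sc\|_1\le2\sqrt L\|c\|$ for every $c$, and the same bound holds in expectation. Passing from a net to its sphere thus changes each deviation by at most $4\sqrt L/N$. This is at most $\theta/2$, by the hypothesis and $r_0\le N$.

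Given $s_i$, the variables $\langle\operatorname{sign}(s_i),s_j\rangle$ with $j\ne i$ are independent centered Gaussians of variance at most $4/r_0$. By (F1) and a union bound, all of the following hold with probability at least $1-N^{-L}$:

- $|d_j-1|\le\theta$ for every $j$;
- (14) and (15) hold for all admissible $c$ and $i$ without the expectations, with $\theta$ subtracted on the right;
- $\sum_{j\ne i}\langle\operatorname{sign}(s_i),s_j\rangle^2\le\theta^2$ for every $i$.

*Step 3: separability.* For any $c$ and $i$, take $z=\operatorname{sign}(c_is_i)$ on $B_i$. On $B_i^c$, take a maximizer for $K_{\alpha r}((Sc_{-i})|_{B_i^c})$. Then $\|z\|^2\le\kappa$, so

$$K_\kappa(Sc)\ge d_i|c_i|+(\gamma\sqrt\alpha-2\theta)\|c_{-i}\|.\tag{16}$$

Since $\theta\le\gamma\sqrt\alpha/40$, this implies (5).

Now let $A$ be as in the lemma. Let $\|c\|=1$, choose $i$ with $|c_i|=\|c\|_\infty$, and put $\rho=\|c_{-i}\|$. If $\rho=0$, both sides in Definition 2 equal $d_i$.

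Suppose $0<\rho\le\gamma\sqrt\alpha/2$. Write $A^TDc=d_ic_ia_i+A^TDc_{-i}$. We have

$$|\langle a_i,A^TDc_{-i}\rangle|\le\theta(1+\theta)\rho,\qquad\|A^TDc_{-i}\|^2\le(1+\theta)^3\rho^2,\qquad d_i|c_i|\ge0.8.$$

The inequality $\sqrt{a^2+b}\le a+b/(2a)$ gives $\|A^TDc\|\le d_i|c_i|+2\theta\rho+\rho^2$. This is strictly less than the right side of (16), because $4\theta+\rho<\gamma\sqrt\alpha$.

Finally, suppose $\rho>\gamma\sqrt\alpha/2$. The uniform version of (14) gives

$$K_\kappa(Sc)\ge1+\frac{\alpha^2\gamma^3}{12}-\theta>1+2\theta\ge(1+\theta)^{3/2}\ge\|A^TDc\|.\qquad\square$$

## APPENDIX E
## PROOF OF THEOREM 4

Since $r_0\le r\le m(r)$, both cases satisfy $C_1L\log N\le\varepsilon^2m(r)$. We take $C_1$ large. Each event used below fails with probability at most $CN^{-L}$.

*Success.* Put $\alpha=\varepsilon/2$ and $\kappa=(1+\alpha)r$. Then

$$\sqrt M-\sqrt{m(\kappa)}\ge\big(\sqrt{1+\varepsilon}-\sqrt{1+\varepsilon/2}\big)\sqrt{m(r)}\ge\frac\varepsilon6\sqrt{m(r)}.$$

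Conditionally on $S$, Theorem 2 gives $\mathrm{NSP}(V,\kappa)$ for its column space $V$. By (F3), the singular values of $\Phi/\sqrt M$ on $V$ lie within $C\sqrt{L\log N/M}$ of one. Since $V$ is also the column space of $\tilde S$, it remains by Theorem 1 to show that $(\tilde S,\tilde A)$ is $\kappa$-separable.

In Model D, take $J=\operatorname{diag}\{1/\|s_i\|\}$, so that $SJ$ has orthonormal columns. Lemma 1 gives $\|\tilde A\tilde A^T-I\|\le\varepsilon/4$. Hence $\|\sum_ir_i\tilde a_i\tilde a_i^T\|\le(1+\varepsilon/4)r<\kappa$, and Lemma 2 applies.

In Model G, take $J=\operatorname{diag}\{1/\|\sigma_i\|\}$. For a unit $c$, $\|SJc\|^2$ is a weighted sum of independent squared standard normal variables. The weights sum to one and are at most $1/r_0$. By Bernstein's inequality, this sum differs from one by more than $t\in(0,1]$ with probability at most $2e^{-r_0t^2/C}$. A $1/4$-net of the sphere gives

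$$\|(SJ)^TSJ-I\|\le C\sqrt{L\log N/r_0}.$$

As $M\ge r_0$, Lemma 1 yields $\|\tilde A\tilde A^T-I\|\le\alpha^2\gamma^3/40$. Lemma 3 now applies. Its conclusion covers all such mixing matrices and all positive column scalings at once, so the dependence of $(\tilde S,\tilde A)$ on the data is harmless.

If $A$ is orthogonal, Lemma 2 or Lemma 3 applies directly to $(S,A)$.

*Failure.* Condition on $S$, and choose $i$ with $r_i=r$. Let $\delta$ be the statistical dimension of the descent cone of the $\ell_1$-norm at $s_i$. We use two published results.

- By [7, Sec. II-C, Prop. 1], $\sqrt{m(r)}-6\le\sqrt\delta\le\sqrt{m(r)}$.
- By [6, Thms. 6.1 and 7.1], if $t>0$ and $M\le\delta-t$, then $s_i$ is the unique BP solution with probability at most $4\exp(-t^2/(8(\delta+t)))$.

We may take $t=\varepsilon m(r)/2$, since $\varepsilon^2m(r)\ge576$. The probability is then at most $4e^{-\varepsilon^2m(r)/48}\le4N^{-L}$.

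When $s_i$ is not the unique BP solution, we can replace it, or its multiple $\tilde s_i$, by a different vector with the same measurements and no larger $\ell_1$-norm. Keep the mixing matrix unchanged. The new pair is feasible, has no larger objective value, and is not a signed permutation of the true pair. So recovery fails, with or without whitening. □

## APPENDIX F
## PROOF OF THEOREM 5

We work on the success event of Appendix E, with the same $\alpha$ and $\kappa$. Inequality (5) holds in Model G by Lemma 3. In Model D it follows by testing with

$$z=\operatorname{sign}(c_is_i)+\sqrt\alpha\sum_{j\ne i}\frac{d_jc_j}{\|Dc_{-i}\|}\operatorname{sign}(s_j),$$

where the sum is omitted if $c_{-i}=0$. By scaling, (5) also holds for $\tilde S$, with $\tilde d_j=\|\tilde s_j\|_1$ and $\tilde D=\operatorname{diag}\{\tilde d_j\}$.

On this event $\|\tilde A\tilde A^T-I\|\le1/4$, and $\Phi$ has condition number at most $5/4$ on $V$. Since $\Phi\tilde S=YW\tilde A^{-1}$ and $YW$ has orthonormal columns, the norms $\|\tilde s_j\|$ agree within a factor of two. Hence $\tilde d_i\le2\sqrt\chi\,\tilde d_j$ for all $j$.

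Put $\psi=\tilde A^{-T}\hat a$ and $\eta=\|\psi-e_i\|$. Then $\eta\le2\|\hat a-\tilde a_i\|\le1/2$. Let $(x,b)$ be feasible for (4), and put $c=\tilde Ab$. Then $\Phi x=\Phi\tilde Sc$ and $\langle\psi,c\rangle=1$, so $|c_i|\ge1/\psi_i-2\eta\|c_{-i}\|$. By $\mathrm{NSP}(V,\kappa)$ and (5),

$$\|x\|_1\ge K_\kappa(\tilde Sc)\ge\frac{\tilde d_i}{\psi_i}+\Big(\frac{\gamma\sqrt\varepsilon}{2\sqrt2}-4\eta\sqrt\chi\Big)\|\tilde Dc_{-i}\|.$$

The coefficient in parentheses is positive by (6). The value $\tilde d_i/\psi_i$ is attained at $c=e_i/\psi_i$ and $x=\tilde s_i/\psi_i$. Equality forces $c_{-i}=0$ and $x=\tilde Sc$, so this solution is unique.

Since $\chi\le N$, there is a net of at most $(C\sqrt{N/\varepsilon}/\gamma)^L$ points that contains a point satisfying (6) for each $i$. The true factorization is therefore among the polynomially many $L$-tuples examined by the net search. By Theorem 4 it is the one returned, up to a signed permutation. □
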